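# A Short Convergence Proof for Flux and Speed Observers of Induction Motors with Unknown Rotor Resistance and Load Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyrkin *et al.* (2020) proposed flux and speed observers for an induction motor whose rotor resistance and load torque are unknown. We give a short, self-contained convergence proof for bounded trajectories along which their two excitation determinants are not square integrable. One product identity replaces their long derivation of the regression equation and yields the flux and resistance results for the original observers. Their speed observer can diverge under its excitation condition, even with flux and resistance known. We therefore prove the speed result for a corrected observer, whose filters start from prescribed values. With prescribed filter initialization, the same argument gives a complete convergent observer driven only by stator current and voltage.

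## I. INTRODUCTION

Operating an induction motor (IM) without a mechanical sensor requires estimates of its flux and speed from electrical measurements. The task is harder when the rotor resistance is uncertain, since this parameter multiplies the unmeasured flux. Pyrkin, Bobtsov, Vedyakov, Ortega, Vediakova and Sinetova [1] studied the following version.

**Adaptive Observer Problem.** A voltage-fed IM evolves along a bounded trajectory, where

- the stator current and voltage are measured;
- the rotor resistance and the constant load torque are unknown;
- the other parameters are known.

Reconstruct the flux, the speed and the two unknown constants from any initial state of the motor, without differentiation or open-loop integration. In place of persistent excitation (PE), assume only that two scalar signals, $\Delta_e$ and $\Delta_m$, are not square integrable.

**State of the Art.** The design of [1] combines a flux–current relation from [2], the equation for the flux norm used in [3], and dynamic regressor extension and mixing (DREM) [4], [5]. We keep these ingredients. Most of the proof in [1] is the derivation of a linear regression equation (LRE), through repeated use of the Swapping Lemma [6] and eight auxiliary signals. Filter transients are handled by citing [7]. The speed is analysed with flux and resistance taken as known.

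Among related designs, [8] is a finite-time variant, and [9] gives a global observer when the motor parameters are known. We know of no shorter proof of the results of [1].

**About the Paper.** The argument has three components.

**C1** A product identity for a first-order filter gives the LRE in a few lines, with its transient in closed form. The identity is not new. It is a continuous-time form of Welford's variance update [10], and an equivalent formula was used for synchronous motors in [11] and [12, proof of Lemma 1]. Our observation is that it replaces the whole computation in [1].

**C2** One elementary lemma handles the scalar regressions. Its first part is the perturbation estimate for which [1] cites [7]. Its second part is a scalar version of the finite-time estimators of [13, Proposition 6] and [14, Proposition 2]. Both parts are proved here.

**C3** The speed observer is corrected. This is necessary, because we exhibit a bounded trajectory on which the speed claim of [1, Proposition 3] fails.

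Our Proposition 1 contains Propositions 1 and 2 of [1], with the same observers and excitation condition. Our Proposition 2 gives the conclusions of [1, Proposition 3] under its excitation conditions, for the corrected observer. Proposition 3 then joins the two stages, a step not analysed in [1]. The correction and the interconnection need prescribed initial filter states, but no knowledge of the initial flux or speed beyond what is assumed in [1].

Section II fixes the model. Sections III–V treat flux and resistance, and Section VI treats speed and load. Section VII contains the counterexample and Section VIII concludes. The Appendix checks that our regressor is that of [1].

**Notation.** Signals are smooth functions of $t\ge0$, and $p:=d/dt$. The symbol $\varepsilon_t$ stands for any signal bounded by $Ce^{-\kappa t}$ for some $C,\kappa>0$. Stable linear time-invariant filtering and multiplication by bounded signals preserve this class. A scalar or matrix signal $\Phi$ is PE if $\int_t^{t+T}\Phi^\top\Phi\ge\delta I$ for some $T,\delta>0$ and all $t$. Since $\varepsilon_t\in\mathcal L_2$, adding it affects neither membership in $\mathcal L_2$ nor, after enlarging $T$, the PE property.

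## II. PROBLEM FORMULATION

The model of [1] can be written as

$$\dot\lambda=-\frac{R_r}{L_r}(\lambda-Mi)+n_p\omega\mathcal J\lambda,\qquad \mathcal J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\tag{1}$$

$$\sigma L_s\frac{di}{dt}=v-R_si-\beta\dot\lambda,\qquad \beta:=\frac M{L_r},\tag{2}$$

$$J\dot\omega=\tau-T_L,\qquad \tau:=-n_p\beta\lambda^\top\mathcal Ji.\tag{3}$$

Here $\lambda,i,v\in\mathbb R^2$ are rotor flux, stator current and stator voltage, and $\omega$ is the speed. The constants $R_r>0$ and $T_L$ are unknown. The positive constants $L_r,L_s,M,R_s,\sigma,n_p,J$ are known.

Throughout, $\lambda,i,v,\omega$ are bounded on $[0,\infty)$. The additional integrability assumption on $i$ and $v$ in [1] is not needed (see Remark 3).

Equation (2) says that

$$\dot\chi=u,\qquad\text{where}\quad \chi:=\lambda+ki,\quad k:=\frac{\sigma L_s}{\beta},\quad u:=\frac{v-R_si}{\beta}.\tag{4}$$

## III. A LINEAR REGRESSION EQUATION

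Fix $\alpha>0$. The running mean $\langle x\rangle$ of a signal $x$ is defined by

$$\tfrac{d}{dt}\langle x\rangle=\alpha(x-\langle x\rangle),\qquad\langle x\rangle(0)=x(0).$$

The deviation of the flux from its mean is measurable. Indeed, by (4),

$$\psi:=\lambda-\langle\lambda\rangle=\frac1{p+\alpha}[u]-k\,(i-\langle i\rangle),$$

with the filter of $u$ started from zero. Hence the bounded signals

$$q:=|\psi|^2+\langle|\psi|^2\rangle,\qquad c:=\big\langle\psi^\top(i-\langle i\rangle)\big\rangle-\psi^\top\langle i\rangle$$

are also obtained from $i$ and $v$ by stable filters and algebraic operations.

**Lemma 1.** Let $\xi:=|\lambda|^2$ and $\Theta:=\operatorname{col}(R_r,\lambda,R_r\lambda,R_r\xi)\in\mathbb R^6$. Then

$$z_e=\phi_e^\top\Theta-\dot\xi(0)e^{-\alpha t},\tag{5}$$

where

$$z_e:=-\alpha q,\qquad \phi_e:=\operatorname{col}\Big(\tfrac2{L_r}(Mc-q),\ -2\alpha\psi,\ \tfrac2{L_r}(M\langle i\rangle+2\psi),\ -\tfrac2{L_r}\Big).$$

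*Proof.* For any signals $x,y$, the product rule gives

$$\tfrac d{dt}\big(\langle x\rangle^\top\langle y\rangle\big)=\alpha\big[x^\top y-(x-\langle x\rangle)^\top(y-\langle y\rangle)-\langle x\rangle^\top\langle y\rangle\big].$$

This is the equation of a running mean, with the right initial value. Therefore

$$\langle x^\top y\rangle=\langle x\rangle^\top\langle y\rangle+\big\langle(x-\langle x\rangle)^\top(y-\langle y\rangle)\big\rangle.\tag{6}$$

Since $\langle\lambda\rangle=\lambda-\psi$, identity (6) yields

$$\langle\xi\rangle=\xi-2\psi^\top\lambda+q,\qquad\langle\lambda^\top i\rangle=\langle i\rangle^\top\lambda+c.$$

Moreover, $\langle\dot\xi\rangle=\alpha(\xi-\langle\xi\rangle)+\dot\xi(0)e^{-\alpha t}$, because the right side solves the initial value problem defining the left.

By (1) and $\lambda^\top\mathcal J\lambda=0$, we have $\dot\xi=\frac{2R_r}{L_r}(M\lambda^\top i-\xi)$. The mean of this equation is

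$$\alpha(2\psi^\top\lambda-q)+\dot\xi(0)e^{-\alpha t}=\frac{2R_r}{L_r}\big(M\langle i\rangle^\top\lambda+Mc-\xi+2\psi^\top\lambda-q\big),$$

which is (5). ∎

## IV. SCALAR REGRESSIONS AND THEIR SOLUTION

Write (5) for six distinct positive rates $\alpha_1,\dots,\alpha_6$. Stack the values $z_e$ in a vector $Z_e$ and the rows $\phi_e^\top$ in a bounded square matrix $\Phi_e$. Multiplication by the adjugate gives

$$\zeta_e=\Delta_e\Theta+\varepsilon_t,\qquad\zeta_e:=\operatorname{adj}(\Phi_e)Z_e,\quad\Delta_e:=\det\Phi_e.\tag{7}$$

The next lemma solves equations of this form.

**Lemma 2.** Let $\gamma>0$, let $\Delta\notin\mathcal L_2$ be a bounded scalar signal, and suppose

$$\dot x=b+\varepsilon_t,\qquad\zeta=\Delta x+\varepsilon_t.$$

(a) Every solution of $\dot{\hat x}=b+\gamma\Delta(\zeta-\Delta\hat x)$ satisfies $\hat x-x\to0$. The convergence is exponential if $\Delta$ is PE.

(b) Suppose both terms $\varepsilon_t$ vanish. Starting from $m(0)=0$ and $y(0)=0$, let

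$$\dot m=\gamma\Delta^2(1-m),\qquad\dot y=mb+\gamma\Delta(\zeta-\Delta y),\qquad\check x:=\frac{y}{\max\{m,1/2\}}.$$

Then $m$ reaches $1/2$ in finite time, and $\check x=x$ from then on.

*Proof.* (a) The error $\tilde x:=\hat x-x$ obeys $\dot{\tilde x}=-\gamma\Delta^2\tilde x+\varepsilon_t$. Hence, for some $C,\kappa>0$,

$$|\tilde x(t)|\le e^{-\gamma\int_s^t\Delta^2}|\tilde x(s)|+Ce^{-\kappa s},\qquad 0\le s\le t.$$

Taking $s=0$ shows that $\tilde x$ is bounded. Letting $t\to\infty$ and then $s\to\infty$ shows that $\tilde x\to0$. Under PE, $\int_s^t\Delta^2\ge\delta\big(\frac{t-s}T-1\big)$, and $s=t/2$ gives an exponential bound.

(b) The difference $y-mx$ starts at zero and satisfies $\frac d{dt}(y-mx)=-\gamma\Delta^2(y-mx)$. Thus $y=mx$. Finally, $m=1-e^{-\gamma\int_0^t\Delta^2}$ is nondecreasing and tends to one. ∎

## V. FLUX OBSERVER AND ROTOR RESISTANCE ESTIMATION

**Assumption 1.** $\Delta_e\notin\mathcal L_2$.

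**Proposition 1.** Let Assumption 1 hold, let $\gamma_\lambda,\gamma_r>0$, and put $\zeta_{e23}:=\operatorname{col}(\zeta_{e2},\zeta_{e3})$. Consider the observers of [1]:

$$\dot{\hat\chi}=u+\gamma_\lambda\Delta_e(\zeta_{e23}-\Delta_e\hat\lambda),\qquad\hat\lambda=\hat\chi-ki,$$

$$\dot{\hat R}_r=\gamma_r\Delta_e(\zeta_{e1}-\Delta_e\hat R_r).$$

For all initial estimates and filter states, $\hat\lambda-\lambda\to0$ and $\hat R_r\to R_r$. If $\Delta_e$ is PE, both errors decay exponentially.

*Proof.* A change of initial filter states adds only $\varepsilon_t$ to $z_e$ and $\phi_e$, so (7) still holds. Apply Lemma 2(a) with $\Delta=\Delta_e$ to the triples

$$(x,b,\zeta)=(\chi,\ u,\ \zeta_{e23}+k\Delta_ei)\quad\text{and}\quad(R_r,\ 0,\ \zeta_{e1}).\tag{8}$$

Since $\hat\lambda-\lambda=\hat\chi-\chi$, the claims follow. ∎

**Remark 1.** For a scalar signal, lying outside $\mathcal L_2$ is strictly weaker than PE, as $(1+t)^{-1/2}$ shows. Remarks 3 and 4 of [1] also quote comparisons with PE of the vector $\phi_e$. These are not part of its propositions, and we neither use nor assert them.

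## VI. ROTOR SPEED OBSERVER AND LOAD TORQUE ESTIMATION

In Subsections A and B we take $\lambda$ and $R_r$ as known, as does [1, Proposition 3]. Subsection C removes this hypothesis.

### A. Derivation of the mechanical LRE

Put $\eta:=n_p\mathcal J\lambda$ and $\nu:=\frac{R_r}{L_r}(\lambda-Mi)$, so that (1) reads $\dot\lambda+\nu=\eta\omega$. The filters of [1], which we start from zero, are

$$\dot g=-ag+a\eta,\qquad\dot h=-ah+\frac gJ,\qquad\dot z_m=-az_m+a(\dot\lambda+\nu)+\frac{g\tau}J,\tag{9}$$

where $a>0$. The last filter is implemented with the state $z_m-a\lambda$, so it needs no differentiation.

**Lemma 3.** Let $\Phi_m:=[\,h\ \ g\,]$, $\Delta_m:=\det\Phi_m$ and $\zeta_m:=\operatorname{adj}(\Phi_m)z_m$. Then

$$z_m=hT_L+g\omega,\qquad\zeta_m=\Delta_m\operatorname{col}(T_L,\omega).$$

*Proof.* By (3) and (9), $(p+a)[hT_L+g\omega]=a\eta\omega+g\tau/J$. Thus $hT_L+g\omega$ and $z_m$ solve the same initial value problem. Multiplying by the adjugate gives the second identity. ∎

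### B. Estimation of the load torque and the speed

**Assumption 2.** $\Delta_m\notin\mathcal L_2$.

The observer proposed in [1] is

$$\begin{aligned}\dot{\hat T}_L&=\gamma_T\Delta_m(\zeta_{m1}-\Delta_m\hat T_L),\\ \dot{\hat\omega}&=\frac{\tau-\hat T_L}J+\gamma_\omega\Delta_m(\zeta_{m2}-\Delta_m\hat\omega).\end{aligned}\tag{10}$$

Its torque error can decay too slowly for the speed error to converge. For the corrected observer, let $\check T_L$ be the estimate of Lemma 2(b) with $(b,\zeta,\Delta,\gamma)=(0,\zeta_{m1},\Delta_m,\gamma_T)$, and set

$$\dot{\check\omega}=\frac{\tau-\check T_L}J+\gamma_\omega g^\top(z_m-h\check T_L-g\check\omega).\tag{11}$$

**Proposition 2.** Let $\lambda$ and $R_r$ be known, let Assumption 2 hold, and let $\gamma_T,\gamma_\omega>0$. Start the filters as specified, with $\hat T_L(0)$, $\hat\omega(0)$ and $\check\omega(0)$ arbitrary.

(i) In (10), $\hat T_L\to T_L$. If $\Delta_m$ is PE, both errors of (10) decay exponentially.

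(ii) In (11), $\check T_L=T_L$ after a finite time and $\check\omega-\omega\to0$. The speed error decays exponentially if $\Phi_m$ or $\Delta_m$ is PE.

*Proof.* (i) Apply Lemma 2(a) to $x=T_L$. Under PE the torque error is $\varepsilon_t$, so the lemma applies again to $x=\omega$, with $b=(\tau-\hat T_L)/J$.

(ii) Lemmas 2(b) and 3 give $\check T_L=T_L$ after a finite time. From then on,

$$\tfrac d{dt}(\check\omega-\omega)=-\gamma_\omega|g|^2(\check\omega-\omega).$$

Since $|\Delta_m|\le|h||g|$ and $h$ is bounded, $|g|\notin\mathcal L_2$, and the error tends to zero. The same inequality shows that $|g|$ is PE if $\Delta_m$ is. It is also PE if $\Phi_m$ is, because $|g|^2$ is a diagonal entry of $\Phi_m^\top\Phi_m$. In either case the decay is exponential. ∎

We also recover [1, Corollary 1], with the restriction to nonzero frequency made explicit.

**Corollary 1.** In a steady state $\lambda(t)=e^{\mathcal J\varpi t}\lambda(0)$ with $\varpi\ne0$ and $\lambda(0)\ne0$, both observers of Proposition 2 converge exponentially.

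*Proof.* By (9), $g=J(\dot h+ah)$. Hence, on every trajectory,

$$\Delta_m=J\det[\,h\ \ \dot h\,].\tag{12}$$

In the steady state, $h=e^{\mathcal J\varpi t}h_0+\varepsilon_t$ and $\dot h=\varpi\mathcal Jh+\varepsilon_t$, where $h_0=\frac aJ(aI+\varpi\mathcal J)^{-2}\eta(0)\ne0$. Thus $\Delta_m=J\varpi|h_0|^2+\varepsilon_t$, which is PE. ∎

### C. Interconnection of the two stages

The explicit transient in (5) allows us to supply the mechanical stage with exact data.

**Proposition 3.** Under Assumptions 1 and 2 there is an observer, with prescribed initial filter states, that is driven only by $i$ and $v$ and recovers $\lambda$, $R_r$ and $T_L$ exactly after a finite time. Its speed error tends to zero, exponentially if $\Phi_m$ or $\Delta_m$ is PE.

*Proof.* Choose a seventh rate with $0<\alpha_0<\min_{1\le\ell\le6}\alpha_\ell$. From equation (5) at rate $\alpha_\ell$, subtract $e^{-(\alpha_\ell-\alpha_0)t}$ times equation (5) at rate $\alpha_0$. The terms in $\dot\xi(0)$ cancel, and the regressors change only by $\varepsilon_t$. Multiplication by the adjugate now gives the exact equation

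$$\zeta_e'=\Delta_e'\Theta,\qquad\Delta_e'=\Delta_e+\varepsilon_t\notin\mathcal L_2.$$

Apply Lemma 2(b), with a common gain, to the primed versions of (8). This yields $\lambda$ and $R_r$ exactly from the time $t_1$ at which the observer state $m$ reaches $1/2$.

At $t_1$, start (9) and the estimator of $\check T_L$ from zero, and run (11). The resulting $g$ and $h$ differ by $\varepsilon_t$ from those started at time zero. Assumption 2 and the PE properties are therefore preserved, and Proposition 2(ii) applies on $[t_1,\infty)$. ∎

**Remark 2.** The finite-time statements use exact measurements and the prescribed initialization. We make no claim about their robustness to noise.

## VII. A COUNTEREXAMPLE

This section explains why (10) had to be changed. It plays no part in the preceding proofs.

**Proposition 4.** For any motor parameters, load $T_L$ and $a>0$, there is a bounded trajectory of (1)–(3) with the following properties. Assumption 2 holds and $\Phi_m$ is PE. Nevertheless, with $\lambda$ and $R_r$ known, the speed error of (9), (10) is unbounded whenever $\gamma_T,\gamma_\omega>0$ and $\hat T_L(0)\ne T_L$.

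*Proof.* Choose a smooth $h$ that vanishes on $[0,1]$ and satisfies

$$h(t)=\operatorname{col}(\cos t,\ r(t)\sin t),\qquad r(t):=(t\ln t)^{-1/2},\qquad t\ge2.$$

Define $g:=J(\dot h+ah)$, $\eta:=g+\dot g/a$ and $\lambda:=-\mathcal J\eta/n_p$. Then $g$ and $h$ are the outputs of (9) for this flux. Equations (1) and (3) hold if we define $\omega$ and $i$ by

$$JR_r\dot\omega=-|\eta|^2\omega+\eta^\top\dot\lambda-R_rT_L,\qquad R_r\beta\,i=\dot\lambda+\frac{R_r}{L_r}\lambda-\eta\omega.\tag{13}$$

Define $v$ by (2). For $t\ge2$ the first component of $\eta$ is a nonzero sinusoid, so the equation for $\omega$ is exponentially stable, and its input is bounded. It follows that $\omega$, $\dot\omega$, $i$, $di/dt$ and $v$ are bounded.

For $t\ge2$, the first row of $\Phi_m$ consists of the linearly independent sinusoids $\cos t$ and $J(a\cos t-\sin t)$. Hence $\Phi_m$ is PE. By (12), $\Delta_m=J(r+\dot r\sin t\cos t)$, so

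$$\Delta_m^2\sim\frac{J^2}{t\ln t},\qquad\int_0^t\Delta_m^2\sim J^2\ln\ln t.$$

Thus Assumption 2 holds.

The torque error $\tilde T_L:=\hat T_L-T_L$ equals $\tilde T_L(0)e^{-\gamma_T\int_0^t\Delta_m^2}$. It has constant sign, and $|\tilde T_L|\ge t^{-1/2}$ for large $t$. The speed error $\tilde\omega:=\hat\omega-\omega$ obeys

$$\dot{\tilde\omega}=-\gamma_\omega\Delta_m^2\tilde\omega-\tilde T_L/J.$$

If $\tilde\omega$ were bounded, the first term on the right would be $O(1/t)$. Integration would then give $|\tilde\omega(t)|\ge2\sqrt t/J-O(\ln t)$, a contradiction. ∎

**Remark 3.** In [1], $i$ and $v$ are also assumed "absolutely integrable", with periodic zero-mean signals as the intended case. Taken literally, this excludes both excitation assumptions. Indeed, by (1), $i\in\mathcal L_1$ implies $\lambda,\psi,g\in\mathcal L_1$, and then $\Delta_e,\Delta_m\in\mathcal L_2$.

We therefore read the assumption as boundedness of the primitives of $i$ and $v$, which the example satisfies. Write $x^+(t):=x(t+\pi)$. All derivatives of $r$ of positive order are integrable, so $\lambda^++\lambda$ and its derivative are integrable. By (13), $\omega^+-\omega$ solves an exponentially stable equation with integrable input, and is itself integrable. Hence $i^++i\in\mathcal L_1$, which bounds the primitive of $i$. The same follows for $v=R_si+\beta\dot\chi$.

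## VIII. CONCLUSIONS

The regression equation of [1] is the running mean of the equation for the squared flux norm, and the product identity (6) evaluates that mean directly. For bounded trajectories satisfying Assumption 1, convergence of the original flux and resistance observers then follows from one scalar estimate. Assumption 2 does not suffice for the original speed observer, but it does for (11) with prescribed filter initialization. Under both assumptions, the suitably initialized stages combine into a convergent observer that uses only stator measurements.

## APPENDIX: COMPARISON WITH THE SIGNALS OF [1]

We check that Assumption 1 and the observers of Proposition 1 are those of [1]. The convergence proofs do not depend on this check. All equalities below hold up to $\varepsilon_t$.

Put $F:=\frac1{p+\alpha}$, $f:=\langle i\rangle$, $U:=\langle u\rangle$ and $w:=k\dot f$, so that $U-w=\alpha\psi$. In [1], the left side of the LRE is $\rho_2$ and the regressor is

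$$\operatorname{col}\Big(\tfrac{2\rho_2}{\alpha L_r}+2\beta\rho_3,\ -\rho_1,\ \tfrac{2\rho_1}{\alpha L_r}+2\beta f,\ -\tfrac2{L_r}\Big),$$

where $L_r$ is printed as $L$. In our notation, the definitions given there read

$$\begin{aligned}\rho_1&=2(U-w),\\ \rho_2&=-2F[u^\top U]+\tfrac2\alpha U^\top w+2F\big[(u-\tfrac1\alpha\dot U)^\top w\big]+\tfrac1\alpha(pF-2)[|w|^2],\\ \rho_3&=-F[u^\top f]+\tfrac1\alpha\big(f^\top w-F[\dot f^\top w]\big).\end{aligned}$$

Thus $\rho_1=2\alpha\psi$. Substituting $u=U+\dot U/\alpha$ and $pF=1-\alpha F$ collects $\rho_2$ into one square:

$$\rho_2=-\tfrac1\alpha(1+\alpha F)\big[|U-w|^2\big]=-\alpha q.$$

Finally, $(p+\alpha)[\rho_3]=-f^\top\dot\lambda=(p+\alpha)[c]$, so $\rho_3=c$. Hence $z_e$, $\phi_e$, $\zeta_e$ and $\Delta_e$ agree with the signals of [1] up to $\varepsilon_t$, which changes neither (7) nor the excitation conditions.
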